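# A condition-number-free convergence criterion of Newton's method for singular systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-local convergence of Newton's method for singular systems between Euclidean spaces whose derivatives satisfy a Lipschitz condition with $L$-average. For constant rank derivatives, we prove convergence whenever the scaled initial residual is at most $0.58$ times Wang's constant for nonsingular systems. With the factor $0.54$ we obtain all conclusions of a theorem of Xu and Li, whose criterion is stronger and involves the condition number of the derivative. If the derivative is truncated to rank $r$, the rank assumption can be replaced by a singular value gap at the initial point, with a threshold proportional to that gap. Applications to the classical Lipschitz condition and to Smale's assumption are given. In the Lipschitz constant rank case, our thresholds are within a factor $1.5$ of the best possible ones, and the worst asymptotic rate is determined through third order in the residual.

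*Keywords:* Newton's method; singular system; Lipschitz condition with $L$-average; Moore–Penrose inverse; truncated singular value decomposition.

## 1. Introduction

Consider a system $f(x)=0$, where $f:G\subset\mathbb X\to\mathbb Y$ is continuously differentiable, $\mathbb X$ and $\mathbb Y$ are Euclidean spaces, and $G$ is open. When $f'$ is not invertible, Newton's method is written with the Moore–Penrose inverse:

$$x_{n+1}=x_n-f'(x_n)^\dagger f(x_n),\qquad n=0,1,\dots. \tag{1.1}$$

Its fixed points are the stationary points of $\|f\|^2$, and they need not be zeros of $f$. We seek conditions near $x_0$ that guarantee convergence to such a point. Write

$$\beta=\|f'(x_0)^\dagger\|\,\|f(x_0)\|,\qquad K=\|f'(x_0)^\dagger\|\,\|f'(x_0)\|.$$

For nonsingular systems, Wang [11] unified the theorems of Kantorovich and Smale by means of Lipschitz conditions with $L$-average. His criterion is $\|x_1-x_0\|\le b$, where $b$ depends only on the function $L$. Dedieu and Shub [4] treated analytic overdetermined systems. Dedieu and Kim [3] treated analytic systems with constant rank derivatives under the criterion $K\alpha<1/48$, where $\alpha$ is the Smale-type invariant recalled in Section 4.

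Xu and Li [13, Theorem 3.1] extended the last result to general $L$. They proved convergence to a fixed point $\xi$ with

$$\|x_{n+1}-x_n\|\le 2^{-n}\|x_1-x_0\|,\qquad \|\xi-x_0\|\le2\|x_1-x_0\|. \tag{1.2}$$

Their corollaries require $KL\beta\le0.0519\ldots$ for constant $L$, and $K\alpha\le0.0223\ldots$ in the analytic case.

Another line of work assumes, in addition, that

$$\|f'(y)^\dagger(I-f'(x)f'(x)^\dagger)f(x)\|\le k\|x-y\| \tag{1.3}$$

throughout the domain, for some $k<1$. See Häußler [7], Hu, Shen and Li [8], Li, Hu and Wang [9], Gonçalves and Oliveira [6], and the refinements in [1,2]. These theorems do not involve $K$. However, they take the effect of the nonzero residual as an extra hypothesis, whereas [3,13] must control it from the data at $x_0$.

Without a constant rank assumption, Nashed and Chen [10] gave Kantorovich-type theorems for a different iteration, based on outer inverses. Zeng [14] proved local convergence near semiregular zeros for the iteration in which $f'(x_n)$ is truncated to a fixed rank.

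In this paper we remove $K$ from the theorem of Xu and Li without assuming (1.3). Under their Lipschitz and rank assumptions, $\beta\le0.54\,b$ implies (1.2), and $\beta\le0.58\,b$ implies linear convergence. For the truncated iteration, no rank assumption is needed if $\beta\le0.46(1-\varepsilon_0)b$. Here $1-\varepsilon_0$ is the relative singular value gap at $x_0$, and $\beta$ is formed with the truncated derivative. For constant rank derivatives the comparison is as follows.

| Case and conclusion | Xu and Li [13] | This paper | Counterexample with |
|---|---|---|---|
| Lipschitz, (1.2) | $KL\beta\le0.0519\ldots$ | $L\beta\le0.27$ | $L\beta<0.348$ |
| Lipschitz, convergence | $KL\beta\le0.0519\ldots$ | $L\beta\le0.29$ | $L\beta<0.422$ |
| Analytic, (1.2) | $K\alpha\le0.0223\ldots$ | $\alpha\le0.092$ | |
| Analytic, convergence | $K\alpha\le0.0223\ldots$ | $\alpha\le0.11$ | |

We do not determine the exact thresholds.

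Our proof uses the majorant technique of [6,11]. It also uses the classical splitting of the new residual into a normal component and a linearization error [5,7]. As in [14], projections are compared by Wedin's theorem [12]. The new step is to put the accumulated rotation of the range into the majorant function. The existence of a zero of that function then forces a bound on all residuals, and this bound takes the place of (1.3).

Section 2 contains the preliminary estimates and Section 3 the convergence criteria. Section 4 gives the applications and the counterexamples.

## 2. Notation and preliminary results

All vector norms are Euclidean, and $\mathbf B(x_0,R)$ is an open ball. Fix an integer $r\ge1$. Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of an operator $A:\mathbb X\to\mathbb Y$, continued by zeros.

We say that $A$ *has a gap* if $\sigma_r(A)>\sigma_{r+1}(A)$. In that case let $A_r$ be its singular value decomposition truncated to $r$ terms, and let $P_A$ be the orthogonal projection onto $\operatorname{im}A_r$. Both $P_A$ and $A_r^\dagger:=(A_r)^\dagger$ are continuous on the open set of operators with a gap, and

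$$AA_r^\dagger=P_A,\qquad \|A_r^\dagger y\|\le\|P_Ay\|/\sigma_r(A). \tag{2.1}$$

The first lemma is a form of Wedin's theorem [12]. We include its short proof.

**Lemma 2.1.** *If $A$ and $B$ have gaps and $\sigma_r(A)>\sigma_{r+1}(B)$, then*

$$\|P_A-P_B\|\le\frac{\|A-B\|}{\sigma_r(A)-\sigma_{r+1}(B)}.$$

**Proof.** Write $A_r=U\Sigma V^*$ with $\Sigma$ of order $r$, and put $Q=I-P_B$ and $\widetilde Q=I-P_{B^*}$. The operator $QB=B\widetilde Q=QB\widetilde Q$ has norm $\sigma_{r+1}(B)$. Moreover,

$$QU\Sigma=QB\widetilde QV+Q(A-B)V,\qquad \widetilde QV\Sigma=\widetilde QB^*QU+\widetilde Q(A-B)^*U.$$

Hence $z=\max\{\|QU\|,\|\widetilde QV\|\}$ satisfies $\sigma_r(A)z\le\sigma_{r+1}(B)z+\|A-B\|$. Since $P_A$ and $P_B$ have equal rank, $\|P_A-P_B\|=\|QU\|\le z$. $\square$

From now on $f'(x_0)$ has a gap, and we put

$$\kappa=\frac1{\sigma_r(f'(x_0))},\qquad \varepsilon_0=\kappa\,\sigma_{r+1}(f'(x_0))<1,\qquad P(x)=P_{f'(x)}.$$

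Let $L$ be positive and nondecreasing on an interval $[0,\tau]$ with $\int_0^\tau L(\mu)\,d\mu=1$. Define

$$\omega(t)=\int_0^tL(\mu)\,d\mu,\qquad u(t)=1-\omega(t),\qquad M(t)=\int_t^\tau u(\mu)\,d\mu .$$

Wang's constant is $b=M(0)=\int_0^\tau\mu L(\mu)\,d\mu$.

**Definition 2.1.** Let $0<R\le\tau$ and $\mathbf B(x_0,R)\subset G$. We say that $f'$ satisfies the *$L$-average condition* in $\mathbf B(x_0,R)$ if

$$\kappa\|f'(y)-f'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(\mu)\,d\mu$$

whenever $\|x-x_0\|+\|y-x\|<R$.

When $\operatorname{rank}f'(x_0)=r$, this is the center Lipschitz condition in the inscribed sphere of [13, Definition 2.2(ii)].

**Definition 2.2.** A continuous nondecreasing function $\varepsilon:[0,\tau]\to[0,\infty)$ is a *tail bound* in $\mathbf B(x_0,R)$ if $\kappa\sigma_{r+1}(f'(x))\le\varepsilon(\|x-x_0\|)$ in that ball. Given a tail bound, put $g=u-\varepsilon$ and

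$$\theta(t)=\int_0^t\frac{L(\mu)}{g(\mu)}\,d\mu,\qquad t\in J:=\{t\in[0,\tau]:g(t)>0\}.$$

**Remark 2.1.** If $\operatorname{rank}f'\le r$ in the ball, we may take $\varepsilon=0$, and then $\theta=-\ln u$. Under the $L$-average condition, Weyl's inequality shows that $\varepsilon=\varepsilon_0+\omega$ is always a tail bound. For this choice,

$$\theta=-\tfrac12\ln\bigl(1-2\omega/(1-\varepsilon_0)\bigr).$$

**Lemma 2.2.** *Assume the $L$-average condition and a tail bound in $\mathbf B(x_0,R)$. Let $\|x-x_0\|\le t$ and $d=\|y-x\|$, with $t+d<R$ and $t+d\in J$. Then:*

(i) *$f'(x)$ has a gap, and $\kappa\sigma_r(f'(x))\ge u(t)$;*

(ii) $\kappa\|f(y)-f(x)-f'(x)(y-x)\|\le\int_t^{t+d}(u(t)-u(\mu))\,d\mu$;

(iii) $\|P(y)-P(x)\|\le\theta(t+d)-\theta(t)$.

**Proof.** Weyl's inequality gives

$$\kappa\sigma_r(f'(x))\ge u(t)>\varepsilon(t)\ge\kappa\sigma_{r+1}(f'(x)),$$

which proves (i).

For the other assertions we may assume $d>0$. Put $z(\mu)=x+(\mu-t)(y-x)/d$ for $t\le\mu\le t+d$. Then $\|z(\mu)-x_0\|\le\mu$. Since $L$ is nondecreasing,

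$$\kappa\|f'(z(\mu'))-f'(z(\mu))\|\le\omega(\mu')-\omega(\mu),\qquad \mu\le\mu'.$$

Taking $\mu=t$ and integrating in $\mu'$ proves (ii).

For a partition $t=\mu_0<\dots<\mu_N=t+d$, part (i) and Lemma 2.1 give

$$\|P(y)-P(x)\|\le\sum_{i=1}^N\frac{\omega(\mu_i)-\omega(\mu_{i-1})}{g(\mu_i)}.$$

Since $1/g$ is continuous on $[t,t+d]$, refining the partition proves (iii). $\square$

The next lemma compares an arbitrary $L$ with the constant function that has the same $b$.

**Lemma 2.3.** *For $0\le t<\tau$:*

(i) $2L(t)M(t)\le u(t)^2$;

(ii) *$M(t)\le b\,u(t)^2$, or equivalently $\int_0^tu\ge b(1-u(t)^2)$;*

(iii) $\int_0^t\omega\le t^2/(4b)$;

(iv) $\int_0^tu\ge t(1+u(t))/2$.

**Proof.** Part (i) follows from $u(t)^2=2\int_t^\tau uL$.

By (i), the locally absolutely continuous function $\ln(u^2/M)$ has derivative $-2L/u+u/M\ge0$ almost everywhere. This gives (ii).

By (ii), $(\sqrt M)'\le-1/(2\sqrt b)$, so $M(t)\le b-t+t^2/(4b)$. Since $\int_0^t\omega=t-b+M(t)$, part (iii) follows.

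Finally, (iv) holds because $u$ is concave. $\square$

## 3. Convergence criterion

We consider the rank-$r$ Newton iteration of [14],

$$x_{n+1}=x_n-f'(x_n)_r^\dagger f(x_n),\qquad n=0,1,\dots, \tag{3.1}$$

and its set of fixed points

$$Z=\{\xi\in G: f'(\xi)\text{ has a gap and }f'(\xi)_r^\dagger f(\xi)=0\}.$$

The sequence is *well defined* if every $x_n$ lies in $G$ and every $f'(x_n)$ has a gap. When $\operatorname{rank}f'\le r$, truncation changes nothing, and (3.1) is exactly (1.1).

The data at the initial point are

$$\beta=\kappa\|f(x_0)\|,\qquad \eta=\|x_1-x_0\|,\qquad \nu=\kappa\|(I-P(x_0))f(x_0)\|.$$

By (2.1),

$$\eta^2+\nu^2\le\beta^2. \tag{3.2}$$

If $\eta=0$, then $x_0\in Z$ and the sequence is constant, so we assume $\eta>0$ throughout. For $\eta<\tau$, define

$$c=\nu+\int_0^\eta\omega(\mu)\,d\mu,\qquad h(t)=\eta-\int_0^tu(\mu)\,d\mu+c\,\theta(t),\quad t\in J. \tag{3.3}$$

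Without its last term, $h$ is Wang's majorant function.

**Theorem 3.1.** *Assume the $L$-average condition and a tail bound in $\mathbf B(x_0,R)$, and let $0<\eta<\tau$. Suppose that $h$ has a zero in $J$ and that its smallest zero $t_*$ satisfies $t_*<R$. Put*

$$L_*=\lim_{t\uparrow t_*}L(t),\qquad q=\frac{cL_*}{u(t_*)g(t_*)}.$$

*Then $q\le1$, with $q<1$ if $h$ takes a negative value, and the following assertions hold.*

(i) *The sequence (3.1) is well defined and converges to a point $\xi\in Z$, and $\sum_{n\ge0}\|x_{n+1}-x_n\|\le t_*$.*

(ii) *$\kappa\|f(x_n)\|\le c$ for all $n\ge1$.*

(iii) *$\limsup_n\|x_n-\xi\|^{1/n}\le q$, and*

$$\|x_{n+1}-x_n\|\le\max\{q,\tfrac12\}\,\|x_n-x_{n-1}\|,\qquad n\ge1.$$

**Proof.** Multiplying $f$ by $\kappa$, we may assume $\kappa=1$. Write $u_*=u(t_*)$ and $g_*=g(t_*)$.

The function $h$ is convex, because $-u+cL/g$ is nondecreasing. It is positive on $[0,t_*)$. Hence its left derivative at $t_*$, which equals $u_*(q-1)$, is nonpositive. This derivative is negative if $h$ takes a negative value. This proves the assertions on $q$, and in particular

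$$cL_*\le u_*g_*\le u_*^2. \tag{3.4}$$

Since $\theta$ is increasing and $h(t_*)=0$, we also have

$$h(t)\le\int_t^{t_*}u(\mu)\,d\mu\le u(t)(t_*-t),\qquad 0\le t\le t_*. \tag{3.5}$$

As long as the iterates are defined, put

$$d_n=\|x_{n+1}-x_n\|,\qquad t_n=\sum_{j<n}d_j,\qquad u_n=u(t_n),$$

$$P_n=P(x_n),\qquad a_n=\|P_nf(x_n)\|,\qquad \nu_n=\|(I-P_n)f(x_n)\|.$$

We prove by induction that

$$t_n\le t_*,\qquad u_nd_n\le h(t_n),\qquad\text{and, if }n\ge1,\quad \|f(x_n)\|\le c. \tag{3.6}$$

Note that $t_n\le t_*$ already implies, by Lemma 2.2(i) and (2.1), that $x_{n+1}$ is defined and that $u_nd_n\le a_n$.

For $n=0$, (3.6) holds because $h(0)=\eta$. Assume it for $n$. Then (3.5) gives $t_{n+1}\le t_*$. By (2.1) and Lemma 2.2(ii),

$$f(x_{n+1})=(I-P_n)f(x_n)+e_n,\qquad \|e_n\|\le\rho_n:=\int_{t_n}^{t_{n+1}}(u_n-u(\mu))\,d\mu. \tag{3.7}$$

We have $\nu_n\le c$, by (3.3) if $n=0$ and by (3.6) otherwise. Apply $P_{n+1}$ to (3.7), and use $P_{n+1}(I-P_n)=(P_{n+1}-P_n)(I-P_n)$ together with Lemma 2.2(iii). This gives

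$$u_{n+1}d_{n+1}\le a_{n+1}\le c\bigl(\theta(t_{n+1})-\theta(t_n)\bigr)+\rho_n. \tag{3.8}$$

The right side equals $h(t_{n+1})-h(t_n)+u_nd_n$, which is at most $h(t_{n+1})$.

It remains to bound the residual. For $n=0$, (3.7) gives $\|f(x_1)\|\le\nu+\rho_0=c$. For $n\ge1$, orthogonality and (3.4) give

$$\nu_n\le\sqrt{c^2-a_n^2}\le c-\frac{a_n^2}{2c},\qquad \rho_n\le\frac{L_*d_n^2}2\le\frac{u_*^2d_n^2}{2c}\le\frac{a_n^2}{2c}.$$

Thus $\|f(x_{n+1})\|\le\nu_n+\rho_n\le c$. This completes the induction and proves (ii).

Since $\sum d_n\le t_*<R$, the sequence converges to a point $\xi$ with $\|\xi-x_0\|\le t_*$. By Lemma 2.2(i), $f'(\xi)$ has a gap. We may therefore pass to the limit in (3.1), which proves (i).

For (iii) we may assume $d_n>0$, since otherwise the sequence is constant from $x_n$ on. Put

$$\lambda_n=\frac{d_{n+1}}{d_n},\qquad p_n=\frac{u_n-u_{n+1}}{u_{n+1}},\qquad z_n=\frac{u_*^2}{u_{n+1}^2}\le1.$$

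Concavity of $u$ gives $\rho_n\le(u_n-u_{n+1})d_n/2$. The ratio $g/u=1-\varepsilon/u$ is nonincreasing, so

$$c\bigl(\theta(t_{n+1})-\theta(t_n)\bigr)\le\frac{q\,u_*g_*}{g(t_{n+1})}\,d_n\le\frac{q\,u_*^2}{u_{n+1}}\,d_n.$$

Inserting these two bounds in (3.8), we obtain

$$\lambda_n\le qz_n+p_n/2. \tag{3.9}$$

Since $p_n\to0$, this proves the first assertion of (iii).

The mean value $\bar L=(u_n-u_{n+1})/d_n$ of $L$ on $[t_n,t_{n+1}]$ is at most $L(\mu)$ for all $\mu\ge t_{n+1}$. By (3.5) and (3.6),

$$\bar L\,u_{n+1}d_{n+1}\le\int_{t_{n+1}}^{t_*}u(\mu)L(\mu)\,d\mu=\frac{u_{n+1}^2-u_*^2}2.$$

This says that $\lambda_np_n\le(1-z_n)/2$. If $\lambda_n>1/2$, then $p_n\le1-z_n$, and (3.9) gives

$$\lambda_n\le qz_n+\tfrac12(1-z_n)\le\max\{q,\tfrac12\}.$$

If $\lambda_n\le1/2$, the same bound is immediate. $\square$

We now deduce criteria that involve only $\beta$, Wang's constant and the gap.

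**Theorem 3.2.** *Assume the $L$-average condition in $\mathbf B(x_0,R)$, where $R=\min\{2\beta,\tau\}$.*

(i) *Suppose that $\operatorname{rank}f'\le r$ in this ball and that $\beta\le0.58\,b$. Then (1.1) converges to a point $\xi\in Z\cap\mathbf B(x_0,R)$, and*

$$\|x_{n+1}-x_n\|\le\tfrac34\|x_n-x_{n-1}\|,\qquad n\ge1.$$

(ii) *If, in addition to the assumptions of (i), $\beta\le0.54\,b$, then $\frac34$ can be replaced by $\frac12$. In particular, (1.2) holds.*

(iii) *Without any rank assumption, suppose that $\beta\le0.46(1-\varepsilon_0)b$. Then (3.1) is well defined and converges at least linearly to a point of $Z\cap\mathbf B(x_0,R)$.*

**Proof.** Replace $f(x)$ by $f(x_0+2bx)/(2b)$ and $L(\mu)$ by $2bL(2b\mu)$. This preserves $\beta/b$, so we may assume $b=1/2$. In all cases $\eta\le\beta<b\le\tau$, and Lemma 2.3(iii) gives

$$c\le\nu+\eta^2/2. \tag{3.10}$$

*Convergence in (i).* Take $\varepsilon=0$, and choose $T$ with $u(T)=0.45$. Then $\theta(T)<0.7986$. Since $\beta\le0.29$, we have $c\le\nu+0.145\eta$. By (3.2) and the Cauchy–Schwarz inequality,

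$$\eta+c\theta(T)\le1.1158\,\eta+0.7986\,\nu\le1.373\,\beta<0.3982.$$

Lemma 2.3(ii) gives $\int_0^Tu\ge0.39875$. Hence $h(T)<0$ and $t_*<T<\tau$. By Lemma 2.3(iv),

$$0.725\,t_*\le\int_0^{t_*}u=\eta+c\theta(t_*)\le1.373\,\beta.$$

So $t_*<R$, and Theorem 3.1 applies.

*The rates in (i) and (ii).* Let $\bar q=3/4$ or $\bar q=1/2$, respectively. Since $0<c<1/2\le\bar q$, there is $T'\in(0,\tau)$ with $M(T')=c/(2\bar q)$. It suffices to prove $h(T')\le0$. Indeed, then $t_*\le T'$, and Lemma 2.3(i) gives

$$q\le\frac{cL(T')}{u(T')^2}\le\frac c{2M(T')}=\bar q.$$

By Lemma 2.3(ii), $\theta(T')\le\frac12\ln(\bar q/c)$. Use the inequality $\ln z\le k+ze^{-1-k}$ with a parameter $k\ge0$, and put $\lambda=(k+1/\bar q)/2$. We get

$$h(T')\le\eta+\lambda c-\tfrac12\bigl(1-\bar qe^{-1-k}\bigr).$$

Moreover $\eta^2\le\beta^2-\nu^2\le\beta^2-0.4\nu+0.04$. Thus (3.10) gives $c\le0.8\nu+(\beta^2+0.04)/2$, and therefore

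$$h(T')\le\Bigl[\beta\sqrt{1+0.64\lambda^2}+\tfrac\lambda2(\beta^2+0.04)\Bigr]-\tfrac12\bigl(1-\bar qe^{-1-k}\bigr).$$

For (i), take $k=11/30$, so that $\lambda=0.85$. With $\beta\le0.29$, the bracket is less than $0.4035$ and the subtracted term exceeds $0.4043$.

For (ii), take $k=0$, so that $\lambda=1$. With $\beta\le0.27$, the bracket is less than $0.403$ and the subtracted term exceeds $0.408$.

*Proof of (iii).* Take $\varepsilon=\varepsilon_0+\omega$ and put $g_0=1-\varepsilon_0$. Choose $T$ with $\omega(T)=0.35g_0$. Then $T\in J$ and $\theta(T)=\frac12\ln\frac{10}3<0.602$. Since $\beta\le0.23g_0$, we have $c\le\nu+0.115\eta$. Hence

$$\eta+c\theta(T)\le1.228\,\beta<0.283\,g_0.$$

On the other hand,

$$\int_0^Tu\ge\tfrac12\bigl(1-(1-0.35g_0)^2\bigr)\ge0.288\,g_0.$$

So $h(T)<0$. As before, $0.825\,t_*\le1.228\,\beta$, which gives $t_*<R$. Theorem 3.1 applies with $q<1$. $\square$

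**Remark 3.1.** Theorem 3.2(ii) contains [13, Theorem 3.1] for every $L$. In the notation of that paper, $\delta_1=\omega(3\beta)-\omega(2\beta)$ and $\delta_2=\omega(2\beta)\le2\delta_1$. The criterion there is $\delta_1+\delta_2<1$ and $p\le1/2$, and [13, (3.9)] shows that

$$p\ge\tfrac{1+\sqrt5}2(1+3K)\delta_1\ge6\delta_1.$$

The criterion therefore forces $\omega(3\beta)\le3\delta_1\le1/4$. Consequently $b\ge\int_0^{3\beta}u\ge9\beta/4$, that is, $\beta\le\frac49b<0.54\,b$.

## 4. Applications

We first take $L$ constant and assume

$$\kappa\|f'(x)-f'(y)\|\le L\|x-y\|. \tag{4.1}$$

Then $\tau=1/L$, $b=1/(2L)$ and $c=\nu+L\eta^2/2$. Theorem 3.2 gives the following Kantorovich-type result at once.

**Corollary 4.1.** *Assume (4.1) in $\mathbf B(x_0,2\beta)$.*

(i) *Let $\operatorname{rank}f'\le r$ in this ball. If $L\beta\le0.29$, then (1.1) converges at least linearly to a point of $Z$. If $L\beta\le0.27$, then (1.2) holds.*

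(ii) *Without a rank assumption, if $L\beta\le0.23(1-\varepsilon_0)$, then (3.1) is well defined and converges at least linearly to a point of $Z$.*

When the first step is short, Theorem 3.1 allows much larger residuals.

**Corollary 4.2.** *Assume (4.1) and $\operatorname{rank}f'\le r$ in $\mathbf B(x_0,1/L)$. Then (1.1) converges to a point of $Z$ if*

$$Lc<1\quad\text{and}\quad 2L\eta\le1-Lc+Lc\ln(Lc). \tag{4.2}$$

*In particular, it does so if*

$$L\nu<1\quad\text{and}\quad L\eta\le\tfrac14(1-L\nu)^2. \tag{4.3}$$

**Proof.** Scale so that $L=1$. Then $h(t)=\eta-t+t^2/2-c\ln(1-t)$, and (4.2) says that $h(1-\sqrt c)\le0$. So Theorem 3.1 applies.

Now assume (4.3), and put $z=1-\nu$ and $y=1-c$. Then $y\ge z-z^4/32\ge31z/32>0$, and

$$1-c+c\ln c=\sum_{j\ge2}\frac{y^j}{j(j-1)}\ge\frac{y^2}2+\frac{y^3}6\ge\frac{z^2}2-\frac{z^5}{32}+\frac{z^3}7\ge\frac{z^2}2\ge2\eta.$$

Thus (4.2) holds. $\square$

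**Corollary 4.3.** *Assume (4.1) and $\operatorname{rank}f'\le r$ in $\mathbf B(x_0,2\beta)$, and let $L\beta\le s$. As $s\to0$, uniformly over all such systems, the limit $\xi$ of (1.1) satisfies*

$$\limsup_n\|x_n-\xi\|^{1/n}\le s+2s^3+O(s^4).$$

**Proof.** Let $L=1$. We have $c=O(s)$, and $t_*<2s$ by the proof of Theorem 3.2. The equation $h(t_*)=0$ then gives $t_*=\eta(1+O(s))$. Hence, for an absolute constant $C_1$,

$$q=\frac{\nu+\eta^2/2}{(1-t_*)^2}\le\nu+2s\eta+C_1(\eta^2+s^4).$$

By (3.2), $\nu\le s-\eta^2/(2s)$. Maximizing the resulting quadratic in $\eta$ gives

$$q\le s+\frac{2s^3}{1-2C_1s}+C_1s^4.$$

Theorem 3.1(iii) completes the proof. $\square$

Next let $f$ be analytic and not affine near $x_0$, and put

$$\gamma=\sup_{k\ge2}\left(\kappa\,\frac{\|f^{(k)}(x_0)\|}{k!}\right)^{1/(k-1)},\qquad \alpha=\beta\gamma.$$

**Corollary 4.4.** *Let $f$ be analytic in $\mathbf B(x_0,2\beta)$.*

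(i) *Let $\operatorname{rank}f'\le r$ in this ball. If $\alpha\le0.11$, then (1.1) converges at least linearly to a point of $Z$. If $\alpha\le0.092$, then (1.2) holds.*

(ii) *Without a rank assumption, if $\alpha\le0.078(1-\varepsilon_0)$, then (3.1) is well defined and converges at least linearly to a point of $Z$.*

**Proof.** Take $L(\mu)=2\gamma/(1-\gamma\mu)^3$. Then $\tau=(1-1/\sqrt2)/\gamma>2\beta$ and $b=(3-2\sqrt2)/\gamma$. The Taylor series at $x_0$ gives $\kappa\|f''(x)\|\le L(\|x-x_0\|)$ in $\mathbf B(x_0,2\beta)$. Integration along segments yields the $L$-average condition. The assertions with the constants $0.092$ and $0.078$ now follow from Theorem 3.2.

For the remaining assertion, scale so that $\gamma=1$, and take $\varepsilon=0$ and $T=0.18$. Then

$$\int_0^Tu=T-\frac{T^2}{1-T}>0.1404,\qquad u(T)>0.51,\qquad \theta(T)<0.668.$$

For $\beta\le0.11$ we have $c=\nu+\eta^2/(1-\eta)\le\nu+0.1236\,\eta$. So (3.2) gives

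$$\eta+c\theta(T)\le1.273\,\beta<0.1401.$$

Thus $h(T)<0$. Lemma 2.3(iv) gives $0.755\,t_*\le1.273\,\beta$, so $t_*<2\beta$. Theorem 3.1 applies with $q<1$. $\square$

Two examples show how far these results can be improved.

**Example 4.1.** For any $L$ and any $\beta>b$, let

$$f(x)=\beta-\int_0^xu(|\mu|)\,d\mu,\qquad x\in(-\tau,\tau),\qquad x_0=0.$$

The $L$-average condition holds. Neither $f$ nor $f'$ vanishes, so $Z$ is empty. Thus there is no $L$ for which the factors $0.54$ and $0.58$ in Theorem 3.2 can be replaced by a number greater than $1$.

Next let $r=1$, $0\le\varepsilon_0<1$, $a=(1-\varepsilon_0)/2$, and

$$f(x,y)=\bigl(x-a-\tfrac12(x^2-y^2),\ (\varepsilon_0+x)y\bigr).$$

Starting at the origin, we have $L=1$ and $\beta=a$. The first iterate is $(a,0)$, where the derivative is a multiple of the identity and has no gap. Hence the linear dependence on $1-\varepsilon_0$ in Corollary 4.1(ii) is necessary, and $0.23$ cannot be replaced by $1/2$.

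**Example 4.2.** Let $0<t<1$, $\lambda>0$, $C\ge0$ and $S>0$, with $C^2+S^2=1$. Put $w=1-t$ and $v=\sqrt{1-t^2S^2}-tC>0$. Take $r=2$ and define $f:\mathbb R^2\to\mathbb R^3$ by

$$f(x,y)=\Bigl(vx+\tfrac C2(x^2-y^2),\ \ (w+x)y,\ \ \tfrac{\lambda w^2}S-\tfrac S2(x^2-y^2)\Bigr).$$

Adding a third variable on which $f$ does not depend makes the derivative neither injective nor surjective, and changes nothing below. We have

$$f'(x,y)=\begin{pmatrix}v+Cx&-Cy\\ y&w+x\\ -Sx&Sy\end{pmatrix}.$$

The columns of $f'(z)-f'(z')$ are orthogonal and have length $\|z-z'\|$. At $z_0=(t,0)$ the columns of $f'$ are orthonormal. For this initial point, therefore, $K=\kappa=L=1$ and $\beta=\|f(z_0)\|$. For nearby initial points we take $L=\kappa$, and then $L,\beta,\eta,\nu$ vary continuously.

Points of $Z$ satisfy $f'^{\,T}f=0$. The second component of $f'^{\,T}f$ is

$$y\Bigl[(1+\lambda)w^2+(2w-Cv)x+\tfrac12(x^2+y^2)\Bigr]. \tag{4.4}$$

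The first component is even in $y$, and on $y=0$ it equals

$$x\Bigl[v^2-\lambda w^2+\tfrac32Cvx+\tfrac12x^2\Bigr]. \tag{4.5}$$

Hence the origin is the only stationary point of $\|f\|^2$ if

$$(2w-Cv)^2<2(1+\lambda)w^2\quad\text{and}\quad \tfrac94C^2v^2<2(v^2-\lambda w^2). \tag{4.6}$$

If $C=0$ and $v^2>\lambda w^2$, the origin is in any case the only stationary point with $x\ge-w/2$.

Where $f'$ is injective, the Newton map $N$ is rational. By (4.4) and (4.5),

$$N'(0)=\operatorname{diag}(\lambda w^2/v^2,\,-\lambda).$$

So the Jacobian determinant of $N$ is a nonzero rational function, and preimages of null sets under $N$ are null. Consequently, for almost every initial point, all iterates avoid both the line $y=0$ and the set where $f'$ is not injective.

The second component of $N$ is odd in $y$, so it equals $y(-\lambda+o(1))$ near the origin. If such an orbit converges to the origin, its second coordinates therefore satisfy

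$$|y_{n+1}/y_n|\to\lambda. \tag{4.7}$$

This is impossible when $\lambda>1$. In each case below we start such an orbit sufficiently close to $z_0$.

(a) Let $C=1/2$ and $t=0.54$, so that $v=0.6139\ldots$ and $w=0.46$. For $\lambda=1$, (4.6) holds and

$$f(z_0)=(0.4044\ldots,\,0,\,0.1180\ldots),\qquad \beta<0.4214.$$

Take $\lambda$ slightly greater than $1$. Then $L\beta<0.422$, but the sequence does not converge to any stationary point. So $0.29$ in Corollary 4.1 cannot be replaced by $0.422$.

(b) Let $C=0$ and $t=0.28$. For $\lambda=1/2$,

$$f(z_0)=(0.2688,\,0,\,0.22),\qquad \beta<0.3474,\qquad \eta<0.2.$$

Take $\lambda$ slightly greater than $1/2$. If (1.2) held with $\xi\in Z$, then $\xi$ would lie in the half-plane $x>-w/2$, and so it would be the origin. But then (4.7) would contradict the first inequality in (1.2). So $0.27$ cannot be replaced by $0.348$.

(c) Let $C=0$, $\lambda=1+t^2$ and $t\to0$. Then (4.6) holds, so there is no convergence to a point of $Z$. At $z_0$,

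$$\eta=t\bigl(v^2-\lambda w^2+\tfrac12t^2\bigr)=2t^2+O(t^3),\qquad \nu=v\bigl(\lambda w^2+\tfrac12t^2\bigr)=1-2t+O(t^2).$$

Thus $\eta/(1-\nu)^2\to1/2$. The exponent $2$ in (4.3) is therefore optimal, and the constant $1/4$ cannot be replaced by any number greater than $1/2$.

(d) Let $C=0$, $t=2\lambda^2$ and $\lambda\to0$. At $z_0$,

$$\beta^2=t^2(1-t^2)+\bigl(\lambda w^2-\tfrac12t^2\bigr)^2,\qquad\text{so}\qquad \beta=\lambda-2\lambda^3+O(\lambda^4).$$

For small $s$ we can therefore choose $\lambda=s+2s^3+O(s^4)$ with $L\beta<s$. By Theorem 3.2 the sequence converges to a point of $Z$ within $2\beta$ of the initial point, and this point must be the origin. By (4.7), the asymptotic rate is at least $\lambda$. Together with Corollary 4.3, this shows that the worst asymptotic rate over the systems of that corollary is exactly $s+2s^3+O(s^4)$.
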